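# Disjunctive Answer Set Solvers via Templates with History

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for disjunctive logic programs usually have two layers: one generates candidate models and the other tests them for stability. Brochenin, Lierler and Maratea described this architecture by a graph template. They proved that an approximating-pair and an ensuring-pair for the same type always give a correct solver. We strengthen this theorem, under the same hypotheses, with a bound on the number of tests. We extend the template so that both layers see the history of earlier tests, and give a randomized strategy that rejects $O(\tau^*(1+\log I))$ candidates in expectation. Here $\tau^*$ is the fractional number of witnesses needed to refute all non-stable candidates, and $I$ counts the pairs of a candidate and a witness refuting it. On a program without stable models, every complete path makes at least $\tau^*$ tests. When candidates are supported models and witnesses are unfounded sets, the strategy is therefore within a factor $O(n)$ of the best path on every such program with $n$ atoms. In this setting the bound $O(n\tau^*)$ is tight, and the original template can be exponentially worse. The bounds count tests, not the steps made inside a layer.

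**Keywords:** Answer Set Programming, Abstract Solvers, Loop Formulas

## 1 Introduction

In answer set programming, a search problem is written as a logic program whose stable models are its solutions. For disjunctive programs, the existence of a stable model is a $\Sigma_2^P$-complete problem (Eiter and Gottlob 1995). Solvers handle it with two searches. A generate layer proposes a candidate, and a test layer looks for a witness that the candidate is not stable.

Nieuwenhuis et al. (2006) described satisfiability solvers by transition systems, and Lierler (2011) did the same for solvers of non-disjunctive programs. Brochenin et al. (2016) gave a template for two-layer solvers. Their main theorem separates the design of the layers: any *approximating-pair* can be combined with any *ensuring-pair* for the same type, and the resulting graph checks the stable models. Kammerhofer (2020) extended their framework with backjumping and learning.

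That theorem concerns correctness only. If there is no stable model, the template tests every candidate. A solver can do better by keeping each witness and discarding all the candidates that it refutes. The gain, however, depends on which witness the test layer returns. One witness may refute every candidate while a typical witness refutes an exponentially small fraction of them.

In this paper we show that the two layers can make this choice almost optimally, for every approximating-pair and ensuring-pair. We add a history to the template. The generate layer draws a nearly uniform candidate that is not yet refuted. The test layer draws a witness for it, favoring those that would also have refuted earlier candidates. Each draw takes a single run of the layer, with its original propagators. We prove that the extended template is correct, and we bound its number of tests by a fractional covering number of the input times a logarithmic factor.

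For supported models and unfounded sets, and a program with $n$ atoms and no stable model, the expected number of tests is at most $3.42n+3$ times the least possible number. Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle can select loop formulas with a factor $n^{1-\gamma}$ instead, for any $\gamma>0$.

The closest quantitative results come from other areas. Gupta et al. (2021) obtain a bound of the same order for explicitly given set cover instances in random order. Juba and Meel (2025) find small sufficient sets of witnesses with an NP oracle. Section 6 explains what we take from this work and what differs. We make no claim about the time spent inside a layer.

Section 2 recalls the original template. Section 3 defines the new one and states the main theorem. Section 4 gives applications and lower bounds. Section 5 contains the proofs, and Section 6 discusses related work.

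## 2 Preliminaries

### 2.1 Logic Programs and Unfounded Sets

A *program* is a finite set of rules $A\leftarrow B$. The head $A$ is a possibly empty disjunction of atoms. The body $B$ is a conjunction of atoms, which form its positive part, and of expressions $\mathit{not}\ a$. Every rule mentions at least one atom. A program is *non-disjunctive* if no head has more than one atom.

An *assignment* to a set of atoms is a consistent and complete set $M$ of literals over it. We write $M^+$ for its true atoms, $M|_X$ for its restriction to $X$, and $\bar l$ for the complement of a literal $l$. An assignment $M$ to $atoms(\Pi)$ is

- a *classical model* of $\Pi$ if it satisfies each rule read as an implication;
- a *supported model* if, in addition, each true atom is the only true head atom of some rule with a true body;
- a *stable model* if $M^+$ is a minimal model of the reduct. The reduct is obtained by deleting the rules that contain $\mathit{not}\ a$ with $a\in M^+$, and then all remaining expressions $\mathit{not}\ a$.

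These are the *$w$-models* for the *types* $w=cla,\ sup,\ sta$.

A set $U\subseteq atoms(\Pi)$ is *unfounded* on $M$ if every rule whose head meets $U$ has a false body, or a positive body atom in $U$, or a true head atom outside $U$. We say that $U$ *invalidates* $M$ if $U$ is unfounded on $M$ and meets $M^+$. Equivalently, $M$ violates the *loop formula* of $U$ (Lin and Zhao 2004; Lee 2005).

By Theorem 4.6 of Leone et al. (1997), a classical model $M$ is stable if and only if no non-empty subset of $M^+$ is unfounded on $M$. If $U$ is unfounded on $M$, then so is $U\cap M^+$. Hence a classical model is stable if and only if no set invalidates it.

### 2.2 The Two-Layer Template

The notions below are due to Brochenin et al. (2016).

**Pairs.** A *p-condition* maps a program $P$ and a set $L$ of literals to a set of literals over $atoms(P)$ that are not in $L$. For a set $\mathcal P$ of p-conditions, $\mathcal P(P,L)$ is the union of their values. The set $\mathcal P$ is *$w$-enforcing* if, for every program $P$:

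- every $w$-model of $P$ that contains $L$ contains $\mathcal P(P,L)$;
- an assignment $L$ to $atoms(P)$ is a $w$-model exactly when $\mathcal P(P,L)=\emptyset$.

For example, unit propagation is $cla$-enforcing.

Let $g$ map each program $\Pi$ to a program containing all atoms of $\Pi$. Then $(\mathcal P_g,g)$ is an *approximating-pair* with respect to $w$ if there is a type $w_1$ such that $\mathcal P_g$ is $w_1$-enforcing and, for every $\Pi$:

- each stable model of $\Pi$ extends to a $w_1$-model of $g(\Pi)$;
- each $w_1$-model of $g(\Pi)$ restricts to a $w$-model of $\Pi$.

Let $t$ map a program $\Pi$ and an assignment $M$ to a superset of $atoms(\Pi)$ to a non-disjunctive program. Then $(\mathcal P_t,t)$ is an *ensuring-pair* with respect to $w$ if there is a type $w_2$ such that $\mathcal P_t$ is $w_2$-enforcing and the following holds. Whenever $M$ restricts to a $w$-model of $\Pi$, this restriction is stable if and only if $t(\Pi,M)$ has no $w_2$-model.

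A *candidate* is a $w_1$-model $M$ of $g(\Pi)$. It is *spurious* if $t(\Pi,M)$ has a $w_2$-model. By the definitions, the stable models of $\Pi$ are exactly the restrictions of the candidates that are not spurious.

**Records.** A *record* is a string of distinct literals, some of which are marked as *decision literals* $l^\Delta$. For a program $P$ and a $w$-enforcing set $\mathcal P$ there are three *steps* on records over $atoms(P)$:

$$
\begin{array}{lll}
\mathit{Propagate} & L\to L\,l & \text{if } l\in\mathcal P(P,L),\\
\mathit{Decide} & L\to L\,l^\Delta & \text{if $L$ is consistent and } l,\bar l\notin L,\\
\mathit{Backtrack} & L\,l^\Delta L'\to L\,\bar l & \text{if $L\,l^\Delta L'$ is inconsistent and $L'$ has no decision literal.}
\end{array}
$$

We call a record *failed* if it is inconsistent and has no decision literal. We call it *finished* if it is consistent and complete and $\mathcal P(P,L)=\emptyset$. A finished record is a $w$-model of $P$. A record that is neither failed nor finished admits a step.

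**The graph.** The graph $STT(\Pi)$ applies steps for $g(\Pi)$ until the record is a candidate $M$, and then applies steps for $t(\Pi,M)$. If the second record fails, it moves to $Ok(M)$. If the second record finishes, it backtracks in the first. When the first search is exhausted, it moves to $\mathit{Failstate}$. Its rules are among those of Figure 1 below.

We restrict all graphs to the states reachable from the initial state. A path is *complete* if it leads from the initial state to a terminal state. A graph *checks the stable models* of $\Pi$ if:

1. it is finite and acyclic;
2. each terminal state is $\mathit{Failstate}$ or has the form $Ok(L)$;
3. in each state $Ok(L)$, the record $L$ restricts to a stable model of $\Pi$;
4. $\mathit{Failstate}$ is reachable exactly when $\Pi$ has no stable model.

**Theorem 1** (Brochenin et al. 2016, Theorem 4). *For an approximating-pair and an ensuring-pair with respect to the same type, and for every program $\Pi$, the graph $STT(\Pi)$ checks the stable models of $\Pi$.*

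## 3 A Two-Layer Template with History

Fix a program $\Pi$, two pairs as in Theorem 1, and an integer $q\ge1$. Put $X=atoms(g(\Pi))$ and $\beta=2-1/q$.

### 3.1 Witnesses and Histories

**Witnesses.** Fix a finite set $V$ of atoms such that, for every candidate $M$, distinct $w_2$-models of $t(\Pi,M)$ differ on $V$. The set of all atoms of these programs always qualifies. A *witness* is a subset of $V$. The witness $N$ *refutes* the candidate $M$ if $N=R^+\cap V$ for some $w_2$-model $R$ of $t(\Pi,M)$. Thus a candidate is spurious exactly when some witness refutes it. Fix a Boolean circuit that decides this relation.

We use three numbers.

- $\tau$ is the least number of witnesses that together refute all spurious candidates.
- $\tau^*$ is the least value of $\sum_N f(N)$ over functions $f\ge0$ with $\sum_{N\text{ refutes }M}f(N)\ge1$ for all spurious $M$. Clearly $\tau^*\le\tau$.
- $I$ is the number of pairs $(M,N)$ such that $N$ refutes $M$, or $1$ if there is no such pair.

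**Extensions.** Consider a program $P$, a set of new atoms called *free*, and a circuit whose inputs are atoms of $P$ and free atoms. We take all circuits to consist of NAND gates and the constant true. To *extend* $P$, we add:

- for each free atom $v$, a new atom $v'$ and the rules $v\leftarrow\mathit{not}\ v'$, $\ v'\leftarrow\mathit{not}\ v$ and $\leftarrow v,v'$;
- for each gate with inputs $a,b$, a new atom $o$ and the rules $o\leftarrow\mathit{not}\ a$, $\ o\leftarrow\mathit{not}\ b$ and $\leftarrow o,a,b$;
- for the constant, a new atom stated as a fact.

To *impose* the condition computed by a gate $o$, we also add $\leftarrow\mathit{not}\ o$.

**Proposition 1.** *For every type $w$, restriction is a bijection from the $w$-models of the extension to the pairs of a $w$-model of $P$ and an assignment to the free atoms that satisfy the imposed condition. In each such model, every gate atom has the value of its gate.*

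**Histories.** A *history* is a sequence $H=(M_1,N_1)\cdots(M_k,N_k)$ in which each $N_i$ refutes the candidate $M_i$. A candidate is *open* if none of $N_1,\dots,N_k$ refutes it. The *weight* of a witness is

$$\omega_H(N)=\beta^{\,|\{i\,:\,N\text{ refutes }M_i\}|}.$$

For the empty history, let $G_H=g(\Pi)$ and $T_{H,M}=t(\Pi,M)$. For $k\ge1$ we define these programs as follows.

- $G_H$ extends $g(\Pi)$ without free atoms and imposes that the candidate is open.
- $T_{H,M}$ extends $t(\Pi,M)$ with free atoms for $k$ non-negative integers $v_1,\dots,v_k$ of $\lceil\log_2 2q\rceil$ bits each. Let $N$ be the set of true atoms of $V$, where atoms absent from $t(\Pi,M)$ count as false. The imposed condition is that, for every $i$,

$$v_i<q\quad\text{or}\quad(v_i<2q-1\ \text{ and }\ N\text{ refutes }M_i).$$

By Proposition 1, the $w_1$-models of $G_H$ correspond bijectively to the open candidates. Each integer $v_i$ has $2q-1=\beta q$ admissible values if $N$ refutes $M_i$, and $q$ values otherwise. Hence

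$$\text{each $N$ that refutes $M$ arises from exactly } q^k\omega_H(N)\text{ of the $w_2$-models of }T_{H,M},\tag{1}$$

and no other witness arises.

**Hash functions.** For a program $P$ with $p$ atoms, let $\ell=p+\lceil\log_2 9q\rceil$. A *hash function* for $P$ is a polynomial $h$ of degree at most $6(\ell+1)$ over the field with $2^\ell$ elements. We identify field elements with $\ell$-bit integers, and we pad assignments with zeros to obtain field elements.

The program $P[h]$ extends $P$ by a circuit that evaluates $h$ on the assignment to $atoms(P)$. It imposes no condition. The outputs of the circuit are distinct *key atoms* $z_1,\dots,z_\ell$, most significant first. The symbol $\circ$ stands for the absence of a hash function, and $P[\circ]=P$.

### 3.2 The Template

**Definition 1.** The graph $HTT_q(\Pi)$ has *left states* $(H,h,L)$, *right states* $(H,h,L,h',R)$, states $Ok(L)$, and $\mathit{Failstate}$. The initial state is $(\emptyset,\circ,\emptyset)$.

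The record $L$ refers to the *left program* $G_H[h]$, to $\mathcal P_g$ and to $w_1$. The record $R$ refers to the *right program* $T_{H,M}[h']$, where $M=L|_X$, to $\mathcal P_t$ and to $w_2$. The edges are given in Figure 1. Steps are those of Section 2.2, together with

$$\mathit{Jump}\qquad L\,L'\to L\,l.$$

This step applies if $L'$ is empty or starts with a decision literal, $l\notin L$ is a literal over the atoms of the program, and every model of the relevant type that contains $L$ contains $l$.

$$
\begin{array}{lll}
\text{Left-rules}\\
\mathit{Hash}_{\mathcal L} & (H,\circ,\emptyset)\Longrightarrow(H,h,\emptyset) & h\text{ is a hash function for }G_H\\
\mathit{Step}_{\mathcal L} & (H,h,L)\Longrightarrow(H,h,L') & L\to L'\\
\mathit{Conclude}_{\mathcal L} & (H,h,L)\Longrightarrow\mathit{Failstate} & L\text{ is failed}\\[4pt]
\text{Crossing-rule }\mathcal{LR}\\
\mathit{Cross} & (H,h,L)\Longrightarrow(H,h,L,\circ,\emptyset) & L\text{ is finished}\\[4pt]
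\text{Right-rules}\\
\mathit{Hash}_{\mathcal R} & (H,h,L,\circ,\emptyset)\Longrightarrow(H,h,L,h',\emptyset) & h'\text{ is a hash function for }T_{H,M}\\
\mathit{Step}_{\mathcal R} & (H,h,L,h',R)\Longrightarrow(H,h,L,h',R') & R\to R'\\
\mathit{Conclude}_{\mathcal R} & (H,h,L,h',R)\Longrightarrow Ok(L) & R\text{ is failed}\\[4pt]
\text{Crossing-rules }\mathcal{RL}\\
\mathit{Conclude}_{\mathcal{RL}} & (H,h,L,h',R)\Longrightarrow\mathit{Failstate} & R\text{ is finished, $L$ has no decision literal}\\
\mathit{Backtrack}_{\mathcal{RL}} & (H,h,L\,l^\Delta L',h',R)\Longrightarrow(H,h,L\,\bar l) & R\text{ is finished, $L'$ has no decision literal}\\
\mathit{Learn} & (H,h,L,h',R)\Longrightarrow(H\,(M,R^+\cap V),\circ,\emptyset) & R\text{ is finished}
\end{array}
$$

*Figure 1. The transition rules of $HTT_q(\Pi)$.*

**Description of the Template.** Deleting $\mathit{Jump}$, $\mathit{Learn}$ and the two $\mathit{Hash}$ rules leaves exactly $STT(\Pi)$, since the history then stays empty and no hash function is chosen. The step $\mathit{Jump}$ accounts for backjumping, and for propagation by learned clauses, inside a layer.

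A *test* is an application of $\mathit{Cross}$. A test *rejects* its candidate if it ends with a crossing-rule $\mathcal{RL}$. On a complete path, every test except possibly the last is a rejecting one.

**Definition 2.** A *sampling strategy* chooses a complete path as follows.

1. Whenever a $\mathit{Hash}$ rule is applicable, it applies it with a fresh, uniformly random hash function.
2. If it applies $\mathit{Decide}$ while some key atom is unassigned, it decides $\neg z_i$ for the first unassigned key atom $z_i$.
3. The only crossing-rule $\mathcal{RL}$ that it uses is $\mathit{Learn}$.

All other choices are arbitrary. They may depend on the past, but not on future random draws.

The following is our main result.

**Theorem 2.** *For an approximating-pair and an ensuring-pair with respect to the same type, every program $\Pi$ and every $q\ge1$, the following hold.*

1. *The graph $HTT_q(\Pi)$ checks the stable models of $\Pi$. This remains true if any of $\mathit{Jump}$, $\mathit{Learn}$ and the $\mathit{Hash}$ rules are deleted.*
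2. *If $\Pi$ has no stable model, every complete path makes at least $\tau$ tests, and every complete path without $\mathit{Learn}$ tests all candidates.*
3. *Let $q\ge2$ and $0<\delta<1$. The number $F$ of rejecting tests made by a sampling strategy satisfies*

$$\mathbb E[F]\le\tau^*\,(3+\log_\beta I),\qquad \Pr\big[F>\tau^*\,(1+\log_\beta(I/\delta))\big]\le\delta .$$

Statement 1 contains Theorem 1. For a program without stable models, Statements 2 and 3 show that the expected number of tests is at most $3+\log_\beta I$ times the number on any complete path. For a program with a stable model, Statement 3 still holds, but a lucky path may need only one test.

The strategy needs no knowledge of $\tau^*$ or $I$, and its programs stay small. Suppose that $g$, $t$ and $V$ are computable in polynomial time, and that refutation is decidable in polynomial time. Then, for fixed $q$, all the circuits above, and hence the left and right programs, can be built in time polynomial in the size of $\Pi$ and the length of $H$.

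## 4 Applications of the Template

In this section $n=|atoms(\Pi)|$. The approximating-pair consists of a $sup$-enforcing set and the identity function, as in the description of DLV by Brochenin et al. (2016). The candidates are thus the supported models of $\Pi$.

**Learning Loop Formulas.** Let $t^U(\Pi,M)$ extend the empty program with the free atoms $V=atoms(\Pi)$, and impose that the set of true free atoms invalidates $M$. By Section 2.1, unit propagation and $t^U$ form an ensuring-pair with respect to $cla$. The rule $\mathit{Learn}$ then adds one loop formula to the generate layer, and $\tau$ is the least number of loop formulas that exclude all non-stable supported models. Since $I\le4^n$ and $\log_{3/2}4<3.42$, Theorem 2 gives the following.

**Corollary 1.** *With $t^U$ and $q=2$, a sampling strategy makes at most $(3.42n+3)\,\tau^*$ rejecting tests in expectation.*

The comparison with $\tau$ is not confined to our graph. Suppose that a solver refutes $\Pi$ by excluding its supported models with clauses, each of which follows from one loop formula. Then it uses at least $\tau$ different loop formulas, whatever its heuristics.

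**Learning Circuits.** Even when $\tau$ is large, the invalidating sets may follow a simple pattern. A different ensuring-pair exploits this.

Choose an integer $\sigma\ge n+1$ as a function of $\Pi$. We read a string of $\sigma$ bits as a map from assignments to sets of atoms. If the first bit is $0$, the next $n$ bits give a constant map. Otherwise the remaining bits are the padded code of a circuit with $n$ inputs and $n$ outputs. A malformed code denotes the constant $\emptyset$.

Let $t^\sigma(\Pi,M)$ extend the empty program with a set $V$ of $\sigma$ free atoms, and impose that the map they describe sends $M$ to a set invalidating $M$. All constant maps are available, so unit propagation and $t^\sigma$ form an ensuring-pair. Here $I\le2^{n+\sigma}$, and the hypothesis of the next statement gives $\tau\le1$.

**Corollary 2.** *Suppose that some circuit with a code of fewer than $\sigma$ bits maps every non-stable supported model of $\Pi$ to a set invalidating it. With $t^\sigma$ and $q=2$, a sampling strategy makes at most $1.71(n+\sigma)+3$ rejecting tests in expectation.*

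Consider any class of programs on which invalidating sets can be found in polynomial time. For a sufficiently large polynomial $\sigma$, this solver makes polynomially many tests in expectation on that class. It is given neither a description of the class nor the algorithm for it.

**Comparing Graphs and Lower Bounds.** We return to the witness function $t^U$. For $q=1$ all weights equal $1$, so the test layer draws nearly uniform witnesses.

**Theorem 3.** *For supported models and $t^U$, the following hold.*

1. *For every $m\ge1$ there is a program with $O(m)$ atoms, no stable model and $\tau=1$, such that every complete path of $STT$ makes at least $2^m$ tests, and every sampling strategy with $q=1$ makes at least $(4/3)^{m-1}$ tests in expectation.*
2. *For all $m\ge1$ and $0\le r\le m$ there is a program with $O(m)$ atoms and no stable model such that $\tau^*=2^{r+1}$ and $\tau\ge(m+1)\tau^*/2$.*
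3. *Let $0<\gamma<1$. Suppose that a randomized polynomial-time algorithm with an NP oracle, on every program with no stable model and $\tau=1$, outputs with probability at least $1/2$ at most $n^{1-\gamma}$ sets that together invalidate all supported models. Then $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

On the programs of Statement 1, Corollary 1 gives $O(m)$ tests in expectation. So the weights yield an exponential gain, both over the original template and over learning with nearly uniform witnesses. Statement 2 shows that the bound $O(n\tau^*)$ cannot be improved by any choice of path. Statement 3 shows that the factor $n$ is also nearly optimal relative to $\tau$.

## 5 Proofs

### 5.1 Proof of Proposition 1

Read classically, the added rules say that exactly one of $v,v'$ is true, that each gate atom has the value of its gate, and that the imposed condition holds. This proves the claim for $cla$.

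Let $K$ be a classical model of the extension. Each true new atom is the only head atom of an added rule whose body is true and has no positive part. No added rule has an old atom in its head. Hence $K$ is supported if and only if its restriction is a supported model of $P$.

In the reduct with respect to $K$, the added rules with non-empty heads become facts for exactly the true new atoms. The added constraints that remain in the reduct hold in every subset of $K^+$. So a subset of $K^+$ satisfies the reduct if and only if it contains all true new atoms and its old atoms satisfy the reduct of $P$. Hence $K$ is stable if and only if its restriction is a stable model of $P$. ∎

### 5.2 Proof of Theorem 2, Statements 1 and 2

This part adapts the invariant and the termination order of Nieuwenhuis et al. (2006) and Brochenin et al. (2016). An assignment $K$ *follows* a record if each non-decision literal of the record belongs to $K$ whenever all decision literals before it do.

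**Lemma 1.** *Let $K$ be a $w$-model of $P$ that follows a record $L$, and let $\mathcal P$ be $w$-enforcing.*

*(a) If $L=L_0\,l^\Delta L_1$, where $L_1$ has no decision literal, and $L\not\subseteq K$, then $K$ follows $L_0\,\bar l$.*

*(b) If $L\to L'$ is a step, then $K$ follows $L'$.*

*Proof.* The assignment $K$ follows every prefix of $L$. It contains such a prefix as soon as it contains the decision literals of that prefix.

(a) Suppose that $K$ contains the decision literals of $L_0$. If $l\in K$, then $L\subseteq K$, contrary to the hypothesis. So $\bar l\in K$.

(b) $\mathit{Backtrack}$ is a case of (a), and $\mathit{Decide}$ adds no requirement. $\mathit{Propagate}$ and $\mathit{Jump}$ produce a record $L_0\,l$, where $L_0$ is a prefix of $L$ and $l$ belongs to every $w$-model containing $L_0$. ∎

**Lemma 2.** *Consider a path from the initial state to a left or right state.*

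*(a) Every $w_1$-model $K$ of the left program follows $L$, unless $K|_X$ has been rejected on the path.*

*(b) In a right state, every $w_2$-model of the right program follows $R$.*

*Proof.* We use induction on the path. Whenever a program is introduced or changed, its record becomes empty. Steps are covered by Lemma 1(b).

The remaining case is $\mathit{Backtrack}_{\mathcal{RL}}$. Before this transition, the left record is complete, and the transition rejects its candidate. If $K|_X$ has not been rejected, then $K$ does not contain this record. So Lemma 1(a) applies. ∎

**Lemma 3.** *On a path from the initial state to $\mathit{Failstate}$, every candidate is rejected or is refuted by a witness in the last history.*

*Proof.* Suppose that some candidate is open for the last history and is never rejected. It extends to a $w_1$-model $K$ of the last left program. The last left record $L$ has no decision literal, so $L\subseteq K$ by Lemma 2(a).

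If the last rule is $\mathit{Conclude}_{\mathcal L}$, then $L$ is inconsistent, which is impossible. If it is $\mathit{Conclude}_{\mathcal{RL}}$, then $L$ is complete, so $L=K$. That rule then rejects $K|_X$, a contradiction. ∎

*Proof of Statement 1.* The rule $\mathit{Learn}$ appends an open candidate, so the candidates in a history are distinct. There are therefore finitely many histories. Each gives finitely many programs and records, so the graph is finite.

Write a record as $L=L_0\,l_1^\Delta L_1\cdots l_j^\Delta L_j$, displaying all its decision literals, and put $\nu(L)=(|L_0|,\dots,|L_j|)$. Order these sequences lexicographically, with a proper prefix counted as smaller. Every step increases $\nu$, and so does $\mathit{Backtrack}_{\mathcal{RL}}$. Associate with right and left states the tuples

$$\big(|H|,\ [h\ne\circ],\ \nu(L),\ 1,\ [h'\ne\circ],\ \nu(R)\big)\quad\text{and}\quad\big(|H|,\ [h\ne\circ],\ \nu(L),\ 0,\ 0,\ \nu(\emptyset)\big),$$

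where brackets denote truth values. Every edge between such states increases the tuple lexicographically. So the graph is acyclic.

The active record of a left or right state is failed, is finished, or admits one of the three original steps. In each case a rule applies without using $\mathit{Jump}$, $\mathit{Learn}$ or $\mathit{Hash}$. So only $\mathit{Failstate}$ and the states $Ok(L)$ are terminal.

Suppose that $Ok(L)$ is reached, and let $M=L|_X$. The last right record is failed, so by Lemma 2(b) the right program has no $w_2$-model. By (1), no witness refutes $M$. Hence $M$ restricts to a stable model.

If $\mathit{Failstate}$ is reached, then all candidates are spurious by Lemma 3, and there is no stable model. Conversely, if there is no stable model, a complete path cannot end in a state $Ok(L)$. It therefore ends in $\mathit{Failstate}$.

None of these arguments requires the optional rules to be present. ∎

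*Proof of Statement 2.* A complete path ends in $\mathit{Failstate}$, so each of its tests ends with a finished right record. This record supplies a witness refuting the tested candidate, and all witnesses in the history arise in this way. By Lemma 3 these witnesses refute all candidates, so there are at least $\tau$ tests. Without $\mathit{Learn}$ the history is empty, and Lemma 3 says that every candidate is tested. ∎

### 5.3 Proof of Theorem 2, Statement 3

Put $\varepsilon=1/(3q)$. A *run* is the sequence of steps made in one layer after a $\mathit{Hash}$ rule. We first show that a run returns a nearly uniform model.

**Lemma 4.** *If $P$ has a $w$-model, a run of a sampling strategy on $P[h]$ ends in a finished record. Its restriction to $atoms(P)$ minimizes $h$ among the $w$-models of $P$.*

*Proof.* By Lemma 1(b), every $w$-model of $P[h]$ follows every record of the run. So the last record $L$ is not failed, and is therefore finished.

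Suppose that a $w$-model $K$ has a smaller hash value. Let $z_i$ be the first key atom on which $K$ and $L$ differ, so that $z_i\in L$ and $\neg z_i\in K$. Decisions on key atoms are negative, so $z_i$ is not a decision literal. Every decision literal preceding $z_i$ in $L$ was added while $z_i$ was unassigned. It is therefore some $\neg z_j$ with $j<i$, and belongs to $K$. Since $K$ follows $L$, we get $z_i\in K$, a contradiction. ∎

The next lemma is a form of the known fact that limited independence gives approximately min-wise hashing (Indyk 2001). We prove it for our parameters.

**Lemma 5.** *If $P$ has $s\ge1$ models of type $w$, a run of a sampling strategy returns each of them with probability between $(1-\varepsilon)/s$ and $(1+\varepsilon)/s$.*

*Proof.* Let $d=6(\ell+1)$. The values of a random $h$ at up to $d+1$ distinct points are independent and uniform. Fix a model $x$ and condition on $h(x)=u$.

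For an integer $0\le j\le2^\ell$, let $Q_u(j)$ be the conditional probability that no other model has a value below $j$. Put

$$\tilde Q(j)=(1-j2^{-\ell})^{s-1},\qquad\mu_j=(s-1)\,j\,2^{-\ell}.$$

The inclusion–exclusion series of $Q_u(j)$ and $\tilde Q(j)$ agree up to order $d$. By the Bonferroni inequalities, both numbers lie between the partial sums of orders $d-1$ and $d$. Hence, if $\mu_j\le\ell+1$,

$$|Q_u(j)-\tilde Q(j)|\le\frac{\mu_j^d}{d!}\le\Big(\frac{e\mu_j}{d}\Big)^d\le2^{-\ell}.$$

Suppose that $\mu_j>\ell+1$. Consecutive values of $\mu$ differ by less than $1$, so some $j_0<j$ satisfies $\ell\le\mu_{j_0}\le\ell+1$. Both functions are non-increasing. Thus $\tilde Q(j)\le\tilde Q(j_0)\le e^{-\ell}$ and $Q_u(j)\le Q_u(j_0)\le2\cdot2^{-\ell}$. In all cases, $|Q_u(j)-\tilde Q(j)|\le2\cdot2^{-\ell}$.

By Lemma 4, the probability of returning $x$ lies between the probability that $x$ is the unique minimizer and the probability that it is a minimizer. These are $2^{-\ell}\sum_uQ_u(u+1)$ and $2^{-\ell}\sum_uQ_u(u)$.

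Replacing $Q_u$ by $\tilde Q$ gives two Riemann sums for $\int_0^1(1-y)^{s-1}dy=1/s$. The integrand is monotone with values in $[0,1]$, so each sum is within $2^{-\ell}$ of $1/s$. The total error is at most $3\cdot2^{-\ell}\le\varepsilon2^{-p}\le\varepsilon/s$, where $p=|atoms(P)|$. ∎

A *round* consists of a left run and the test that follows it, if any. Suppose that a round starts with history $H$ and with $C\ge1$ open candidates. Let $S$ be the set of open spurious candidates. For $M,M'\in S$, put

$$W(M)=\sum_{N\text{ refutes }M}\omega_H(N),\qquad W(M,M')=\sum_{N\text{ refutes }M\text{ and }M'}\omega_H(N).$$

Note that $W(M)>0$. Conditionally on the past, Lemma 5 and (1) give two facts.

- **(A)** Each open candidate is tested with probability between $(1-\varepsilon)/C$ and $(1+\varepsilon)/C$.
- **(B)** Given that $M\in S$ is tested, each $N$ refuting $M$ is learned with probability between $(1-\varepsilon)\,\omega_H(N)/W(M)$ and $(1+\varepsilon)\,\omega_H(N)/W(M)$.

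The *potential* of a history is $\Phi=\sum_{M\in S}W(M)$. Once the path ends, we keep it constant. Initially $\Phi\le I$. The main point of the proof is that the removal of candidates pays for the growth of the weights.

**Lemma 6.** *The potentials at the starts of successive rounds form a non-negative supermartingale.*

*Proof.* The potential changes only if some $M\in S$ is tested. In that case the weights of the witnesses refuting $M$ are multiplied by $\beta$.

Consider the term of $\Phi$ that belongs to $M'\in S$. If $M'$ stays open, the term grows by $(\beta-1)W(M,M')$. If the learned witness refutes $M'$, the term drops from $W(M')$ to zero. By (B), this happens with probability at least $(1-\varepsilon)W(M,M')/W(M)$. So, given $M$, the expected change of $\Phi$ is at most

$$(\beta-1)\sum_{M'\in S}W(M,M')\;-\;(1-\varepsilon)\sum_{M'\in S}W(M,M')\,\frac{W(M')}{W(M)} .$$

We average over $M$, using the upper bound in (A) for the first sum and the lower bound for the second. Since $\beta-1=1-3\varepsilon$ and $(1+\varepsilon)(1-3\varepsilon)\le(1-\varepsilon)^2$, the expected change is at most

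$$\frac{(1-\varepsilon)^2}{C}\sum_{M,M'\in S}W(M,M')\Big(1-\frac{W(M')}{W(M)}\Big).$$

The function $W(M,M')$ is symmetric. The double sum therefore equals

$$\frac12\sum_{M,M'\in S}W(M,M')\Big(2-\frac{W(M')}{W(M)}-\frac{W(M)}{W(M')}\Big).$$

No term is positive, because $y+1/y\ge2$ for $y>0$. ∎

*Proof of Statement 3.* Let $D$ be the largest number of tested candidates refuted by a single witness, whether or not this witness is ever learned. Let $f$ attain $\tau^*$. Every rejected candidate is spurious and is tested once, so

$$F\le\sum_{M\text{ rejected}}\ \sum_{N\text{ refutes }M}f(N)\le D\sum_Nf(N)=\tau^*D.\tag{2}$$

Suppose that $D\ge1$, and let $N$ attain $D$. Consider the start of the round that tests the last candidate $M$ refuted by $N$. At that moment $M\in S$ and $\omega_H(N)=\beta^{D-1}$. Hence $\Phi\ge\beta^{D-1}$.

By Lemma 6 and the maximal inequality for non-negative supermartingales, the potential ever reaches a value $y>0$ with probability at most $I/y$. Therefore

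$$\Pr[D\ge1+j]\le I\beta^{-j}\qquad\text{for all real }j\ge0.$$

Taking $j=\log_\beta(I/\delta)$ and using (2) gives the tail bound.

For the expectation, write $\log_\beta I=a+\theta$, with $a$ an integer and $0\le\theta<1$. Convexity gives $\beta^\theta\le1+(\beta-1)\theta$, and $q\ge2$ gives $\beta\ge3/2$. So

$$\mathbb E[D]\le\sum_{j=0}^\infty\min(1,I\beta^{-j})=a+1+\frac{\beta^\theta}{\beta-1}\le a+\theta+1+\frac1{\beta-1}\le\log_\beta I+3 .$$

Together with (2), this completes the proof. ∎

### 5.4 Proof of Theorem 3

All three statements use one construction, based on the saturation technique of Eiter and Gottlob (1995). A *covering instance* consists of:

- a non-empty finite set $J$, partitioned into *groups*;
- a set of two-element subsets of $J$, called *conflicts*;
- a circuit that decides whether its input $x$ is *valid* and computes bits $f_j(x)$ for $j\in J$.

A *row* is a valid input. A *column* is a subset $Z$ of $J$ that contains no conflict. The column $Z$ *covers* the row $x$ if every group has an element $j\in Z$ with $f_j(x)=1$.

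Let $\Pi_0$ extend the empty program with free atoms for $x$ and with the circuit, imposing validity. Write $f_j$ for the atom carrying $f_j(x)$. The program $\Pi$ consists of $\Pi_0$ and the following rules, with new atoms $s,e,c_j,d_j$. They range over all groups $J'$, all $j\in J$ and all conflicts $\{i,i'\}$.

$$
\begin{array}{ll}
\text{(R1)}& s\vee\bigvee_{j\in J'}c_j\leftarrow\\
\text{(R2)}& c_j\leftarrow s,f_j\qquad d_j\leftarrow s\qquad e\leftarrow s\\
\text{(R3)}& d_j\leftarrow c_j\\
\text{(R4)}& s\leftarrow d_i,d_{i'}\qquad s\leftarrow e,d_j\\
\text{(R5)}& \leftarrow\mathit{not}\ s\qquad\leftarrow c_j,\mathit{not}\ f_j
\end{array}
$$

There is exactly one classical model $M_x$ for each row $x$, and there are no others. In $M_x$ the atoms $s,e,d_j$ are true and $c_j$ has the value $f_j(x)$. The rules (R2), (R4) and those of $\Pi_0$ show that $M_x$ is supported. So the candidates are the models $M_x$.

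For a set $U$ of atoms, put $Z(U)=\{j:d_j\notin U\}$. For a column $Z$, put $U_Z=\{s,e\}\cup\{c_j,d_j:j\notin Z\}$.

**Lemma 7.** *(a) If $U$ invalidates $M_x$, then $s,e\in U$, and $Z(U)$ is a column covering $x$.*

*(b) If a column $Z$ covers $x$, then $U_Z$ invalidates $M_x$.*

*Proof.* (a) Each true atom of $\Pi_0$ is the only head atom of a rule with a true body and no positive part. So no such atom is in $U$. Hence $U$ contains $s$, $e$, some $d_j$ or some true $c_j$. In the last three cases (R2) forces $s\in U$.

By (R4), $Z(U)$ contains no conflict. By (R1), every group has an element $j$ with $c_j$ true and outside $U$. Then $f_j(x)=1$, and (R3) gives $d_j\notin U$. So $Z(U)$ covers $x$. For such a $j$, the rule $s\leftarrow e,d_j$ forces $e\in U$.

(b) The set $U_Z$ contains the true atom $s$. Each rule (R1) has a true head atom $c_j$ with $j\in Z$, which lies outside $U_Z$. Each rule (R2) has $s$ in its body. A rule (R3) with its head in $U_Z$ has its body atom in $U_Z$. Each rule (R4) has a body atom in $U_Z$, because $Z$ contains no conflict and $e\in U_Z$. No other head meets $U_Z$. ∎

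Consequently, if every row is covered by some column, then $\Pi$ has no stable model. In that case $\tau$ and $\tau^*$ are the integral and fractional numbers of columns needed to cover all rows.

*Proof of Statement 1.* The rows are all $x\in\{0,1\}^m$. The groups are $\{(i,0),(i,1)\}$ for $1\le i\le m$, and $f_{(i,b)}(x)=1$ exactly when $x_i=b$. There are no conflicts. The program has $O(m)$ atoms, and the column $J$ covers all rows, so $\tau=1$. The claim about $STT$ follows from Statement 2 of Theorem 2.

Fix a row $x$, one of the $m$ elements $j$ with $f_j(x)=0$, and a set $U$ invalidating $M_x$. Adding $d_j$ to $U$, or removing it, gives another set invalidating $M_x$. Indeed, $d_j$ occurs only in the rules $d_j\leftarrow s$, $\ d_j\leftarrow c_j$ and $s\leftarrow e,d_j$, while $s,e\in U$ and $c_j$ is false.

So, for a uniformly random $U$ invalidating $M_x$, each of these $m$ elements belongs to $Z(U)$ independently with probability $1/2$. The other $m$ elements always belong to it. The expected number of rows covered by $Z(U)$ is thus $(3/2)^m$.

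For $q=1$, fact (B) holds with $\varepsilon=1/3$ and all weights equal to $1$. By Lemma 7(a), each learned witness then refutes at most $\frac43(3/2)^m$ candidates in conditional expectation. The learned witnesses must refute all $2^m$ candidates. Summing over the rounds gives $2^m\le\frac43(3/2)^m\,\mathbb E[F]$, that is, $\mathbb E[F]\ge(4/3)^{m-1}$. ∎

*Proof of Statement 2.* A row is a pair $(y,x)$, where $y\in\{0,1\}^r$ and $x\in\{0,1\}^{2m}$ has exactly $m$ ones. A tree of binary adders checks this with $O(m)$ gates.

For $1\le i\le r$ there is a group $\{(i,0),(i,1)\}$, where $f_{(i,b)}$ says that $y_i=b$. One more group is $\{1,\dots,2m\}$, with $f_j=x_j$. Any two elements of the same group form a conflict.

A column that covers some row has exactly one element in each group. It is thus given by a pair $(y,j)$, and it covers the rows $(y,x)$ with $x_j=1$. These form a fraction $2^{-r-1}$ of all rows, so $\tau^*\ge2^{r+1}$. Each row is covered by $m$ of these $2m\cdot2^r$ columns. Giving each of them the value $1/m$ shows that $\tau^*=2^{r+1}$.

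For a fixed $y$, any $m$ columns $(y,j)$ miss the row whose zeros are at their positions $j$. Hence $\tau\ge(m+1)2^r$. ∎

*Proof of Statement 3.* Consider a formula

$$\exists u\,\forall v\ \bigvee_{j=1}^r\big(a_j(u)\wedge b_j(v)\big)$$

of length $\lambda$, where the $a_j$ and $b_j$ are consistent conjunctions of literals. Deciding such formulas is $\Sigma^P_2$-complete (Stockmeyer 1976). Put $k=\lambda^{\lceil1/\gamma\rceil}$.

The rows are all tuples $(v^1,\dots,v^k)$ of assignments to $v$. The groups are $\{i\}\times\{1,\dots,r\}$ for $1\le i\le k$, and $f_{(i,j)}=b_j(v^i)$. Elements $(i,j)$ and $(i',j')$ form a conflict if $a_j$ and $a_{j'}$ contain complementary literals. The program can be built in polynomial time and has $n=O(k\lambda)$ atoms. Since $k^\gamma\ge\lambda$, we have $n^{1-\gamma}\le k$ for all large $\lambda$.

Suppose that the formula is true, as shown by an assignment $u$. Then $\{(i,j):a_j(u)\text{ holds}\}$ is a column covering all rows. So there is no stable model, and $\tau=1$.

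Suppose that the formula is false, and let $Z_1,\dots,Z_k$ be columns. The conjunctions $a_j$ with $(i,j)\in Z_i$ contain no complementary literals, so some assignment $u^i$ satisfies all of them. Choose $v^i$ such that the disjunction is false at $(u^i,v^i)$. Then $b_j(v^i)$ is false whenever $(i,j)\in Z_i$. So, because of the $i$-th group, $Z_i$ does not cover the row $(v^1,\dots,v^k)$. By Lemma 7(a), no $k$ sets invalidate all supported models.

Now run the assumed algorithm for its polynomial time bound. Accept if it outputs at most $k$ sets that together invalidate all supported models, which takes one NP query to check. For large $\lambda$, true formulas are accepted with probability at least $1/2$, and false formulas are never accepted. Hence $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

Finally, $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}=\mathrm{BPP}$ (Zachos 1988), and this implication relativizes. With an NP oracle it gives $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^P$. ∎

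## 6 Conclusions, Future and Related Work

The hypotheses that make a two-layer solver correct also suffice to bound its number of tests, once the layers share a history and use randomness. For loop formulas over supported models, the bound is $O(n\tau^*)$ rejecting tests in expectation, and this is tight.

Hashing may make an individual run harder, so it remains to be seen whether a cheaper way of favoring witnesses that refute earlier candidates is useful in practice. The template also does not model tests of partial assignments, as used by Gebser et al. (2013). Finally, we do not know whether a deterministic strategy that is efficient relative to an NP oracle can keep the number of tests polynomial in $\tau$ and the size of the program.

**Related work.** The pairs, the original rules and Theorem 1 are due to Brochenin et al. (2016). Backjumping and learning in abstract solvers were treated by Nieuwenhuis et al. (2006), Lierler (2011) and, for disjunctive programs, Kammerhofer (2020). We claim no novelty for $\mathit{Jump}$. Refining the generator with a witness is the idea behind ASSAT (Lin and Zhao 2004) and behind abstraction refinement for quantified formulas (Janota and Marques-Silva 2011). Janota (2018) refines with learned functions in place of constant witnesses, as we do in Corollary 2.

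Sampling with an NP oracle to reduce the number of counterexamples goes back to Bshouty et al. (1996) and Cai (2007). Juba and Meel (2025) find a sufficient set of witnesses in time polynomial in the size of the smallest one and of the specification. They simulate the greedy covering algorithm, using approximate counting and doubling guesses of the optimum. Their method already shows that a small set of loop formulas, when one exists, can be found with an NP oracle. Theorem 2 obtains its bound within the generate-and-test loop itself, with one run of each layer per learned witness and with no counting or guessing.

Multiplicative reweighting for covering problems was used by Clarkson (1995) and by Brönnimann and Goodrich (1995). The order of magnitude of our bound, and the idea that a random uncovered element brings progress either in covering or in learning, come from Gupta et al. (2021); see also Gupta et al. (2025). Their algorithms use an estimate of the optimum, sample from a distribution over all sets, and add a further set to cover the current element. A test layer returns just one witness of the current candidate, and Lemma 6 shows that this is enough. Statement 3 of Theorem 3 is a counterpart, for loop formulas, of the inapproximability results of Umans (1999) for succinct covering problems.
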